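\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\se}{\mathsf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\allowdisplaybreaks

\begin{document}

\title{Zero-Sum Games of Forward-Backward Jump Diffusions with Observation Noise: Which Quadratic Costs Guarantee a Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
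\maketitle

\begin{abstract}
We study zero-sum games for a partially observed forward-backward jump diffusion with correlated noises. The coefficients are Lipschitz, the observation drift and the correlation coefficient are bounded, the jump intensity is finite, and the jump integrand of the backward equation enters through finitely many integrals. Each player chooses from an arbitrary $L^4$-bounded set of predictable controls, so the information pattern is unrestricted. The running cost is a continuous $2$-homogeneous function $L(z)$ of the Brownian integrand $z$ of the backward equation, plus a term subquadratic in $z$. We prove that all such games have a value in finitely supported mixed strategies if and only if
\[
L(z)=\tr(z^\top Qz)\quad\text{for a symmetric matrix }Q .
\]
In that case, which includes $L=0$, the number of controls that an $\eps$-optimal strategy needs to mix is bounded independently of the information pattern. No Isaacs, convexity, comparison or Markov condition is used.
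\end{abstract}

\section{Introduction}

Forward-backward stochastic systems with noisy observation have mainly been studied through the maximum principle; see \cite{WWX,MST,Meng} for control problems and \cite{XZZ} for games. Meng \cite{Meng} treats jump diffusions with correlated noises. His controls satisfy
\[
\E\bigg[\int_0^T|u(t)|^4dt\bigg]<\infty,
\]
and his running cost may grow quadratically in all variables, including the martingale integrand $z$. He ends by proposing partially observed differential games for these systems. A maximum principle describes an equilibrium if there is one. For a zero-sum game there is an earlier question: do the upper and lower values agree?

Under complete observation, values were obtained under the Isaacs condition in \cite{FS,HL}, and for recursive costs in \cite{BL}. Buckdahn, Li and Quincampoix \cite{BLQ} removed the Isaacs condition for Markovian games with a scalar recursive cost, by randomizing along partitions of the time interval. Cardaliaguet and Rainer \cite{CR} allow private information on a parameter drawn at the start. These proofs use dynamic programming or comparison, and neither is readily available when the players follow different noisy signals and the backward equation is a system. General information flows have been handled for stopping games \cite{DMP}, where the cost is bilinear in the randomized stopping rules. Games of control against control often have no value in pure strategies \cite[Example 2.1]{PTZ}.

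We consider the two-player version of the system in \cite{Meng}, with cost
\[
J(u,v)=\E^{u,v}\bigg[\int_0^T\big(L(z(t))+l(t,\dots)\big)dt+\Phi(x(T))\bigg]+\gamma(y(0)).
\]
Here $L$ is continuous and positively homogeneous of degree two, and $l$ is subquadratic in $z$. Our standing hypotheses are Assumptions \ref{a1} and \ref{a2}. They are Lipschitz, boundedness and growth conditions of the kind used in \cite{Meng}, except that the jump integrand may enter only through finitely many integrals. The strategy sets are arbitrary $L^4$-bounded sets of predictable controls. The results are as follows.
\begin{itemize}
\item If $L(z)=\tr(z^\top Qz)$, every such game has a value in finitely supported mixed strategies. Each player has an $\eps$-optimal strategy whose number of atoms is bounded independently of the strategy sets (Theorem \ref{suff}). With $L=0$ this covers recursive utilities with Lipschitz generators, in any dimension and with controls in all coefficients.
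\item For every other $L$ there is a game without a value, in which each player may use all controls with values in a compact set that are predictable for that player's filtration (Theorem \ref{nec}). The value can fail even under the smoothness and growth conditions of \cite{Meng}, with one observation channel for each player (Example \ref{ex}).
\item If $L=0$, $\gamma$ is affine, the coefficients are deterministic, the control domains are compact and each player has a private observation channel, then the value exists in ordinary controls (Theorem \ref{pure}).
\end{itemize}

The main difficulty is that $z$ depends on the two controls through the martingale representation theorem, and the controls have no regularity in time or in the noise. We show that martingale representation preserves a form of separation of the two players' variables, in the sense of convergence in measure (Lemma \ref{key}). Consequently the two iterated limits of $J(u_i,v_j)$ agree when $L=0$. Convergence in measure does not see energy of $z$ that concentrates on short time intervals, whereas $L$ does. This energy records which player resolves uncertainty first, unless It\^o's formula turns it into boundary terms.

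Several tools come from elsewhere. The link between iterated limits and minimax theorems goes back to Grothendieck's criterion \cite{Gr} and to Young \cite{Yo}. The finite version in the proof of Theorem \ref{suff} follows the threshold arguments of \cite{HLM,AADDF}. That inner products and conditional expectations respect iterated limits is known from stability theory \cite{KM,BY}; Lemma \ref{anchor} is a version proved by the usual energy increment method. The truncation in Lemma \ref{key} is modelled on \cite{BM}; see also \cite{BP,Peng}. The counterexamples realize the classical game of naming the larger number, and purification by private signals is an idea found in \cite{RR}.

Section 2 sets up the game. Section 3 proves the theorem on iterated limits. Section 4 derives the necessary and the sufficient condition, and Section 5 concludes.

\section{Assumptions and Statement of the Game}

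Fix $T>0$ and a complete probability space $(\Omega,\mathscr F,\PP)$. It carries Brownian motions $W$ and $Y$, of dimensions $d_1\ge0$ and $d_2\ge1$, and a Poisson random measure $\mu$ on $[0,T]\times E$ with intensity $dt\,\nu(de)$. The three are independent, $E$ is Polish and $\nu(E)<\infty$. Put $B=(W,Y)$, $d=d_1+d_2$ and $\tilde\mu=\mu-dt\,\nu$. Let $\mathbb F=(\mathscr F_t)$ be the augmented filtration of $(B,\mu)$ and $\mathscr P$ its predictable $\sigma$-field. Every square integrable martingale is the sum of its initial value and integrals against $B$ and $\tilde\mu$. The letter $K$ denotes constants that do not depend on the controls.

Player 1 chooses $u$ with values in $\R^{k_1}$ and minimizes. Player 2 chooses $v$ with values in $\R^{k_2}$ and maximizes. The state $(x,y)\in\R^n\times\R^m$ and the observation satisfy
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dx&=b(t,x,u,v)dt+\sigma_1(t,x,u,v)dW+\sigma_2(t,x,u,v)dW^{u,v}\\
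&\qquad+\int_Eg(t,x(t-),u,v,e)\tilde\mu(dt,de),\\
dy&=f(t,x,y,z,\lambda,u,v)dt+z_1dW+z_2dW^{u,v}+\int_E\Lambda(t,e)\tilde\mu(dt,de),\\
dY&=h(t,x,u,v)dt+dW^{u,v},\\
x(0)&=x_0,\qquad y(T)=\phi(x(T)).
\end{aligned}\right.
\end{equation}
Here $z=(z_1,z_2)\in\R^{m\times d}$ and
\[
\lambda(t)=\int_E\psi(e,\Lambda(t,e))\nu(de),
\]
where $\psi$ is a measurable map into a Euclidean space. If $E$ is finite, this form of dependence on $\Lambda$ is no restriction.

\begin{definition}
Fix $R<\infty$. A control $u$ is \emph{admissible} if it is predictable and $\E\int_0^T|u|^4dt\le R$; the same applies to $v$. A \emph{strategy set} is any nonempty set of admissible controls. For a subfiltration $\mathbb G$ and a nonempty compact set $U$, we write $\mathcal A(\mathbb G,U)$ for the set of $\mathbb G$-predictable $U$-valued processes. It is a strategy set when $R$ is large enough.
\end{definition}

In the basic example $\mathbb G$ is generated by the coordinates of $Y$ that the player observes. Delays, sampling, limited memory and teams of separately informed agents are also covered.

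\begin{ass}\label{a1}
The maps $b,\sigma_1,\sigma_2,h,f$ are predictable in $(t,\omega)$, $g$ is $\mathscr P\otimes\mathscr B(E)$-measurable, and $\phi$ is $\mathscr F_T$-measurable. The maps $b,\sigma_1,\sigma_2,h,f,\phi,\psi$ are Lipschitz in their Euclidean arguments and bounded at the origin, uniformly in $(t,\omega,e)$. The same holds for $g$ with a constant $C(e)$ satisfying $\int_EC^4d\nu<\infty$. The maps $h$ and $\sigma_2$ are bounded.
\end{ass}

As in \cite{Meng}, we eliminate $W^{u,v}$ and solve under $\PP$ the system
\begin{equation}\label{ref}
\left\{
\begin{aligned}
dx&=(b-\sigma_2h)dt+(\sigma_1,\sigma_2)dB+\int_Eg\,\tilde\mu(dt,de),& x(0)&=x_0,\\
dy&=(f-z_2h)dt+z\,dB+\int_E\Lambda\,\tilde\mu(dt,de),& y(T)&=\phi(x(T)),\\
d\rho&=\rho\,h^\top dY,&\rho(0)&=1.
\end{aligned}\right.
\end{equation}
Under $d\PP^{u,v}=\rho(T)d\PP$ the process $(W,W^{u,v})$ is a Brownian motion, $\mu$ keeps its compensator, and \eqref{sys} holds.

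\begin{lemma}\label{est}
Under Assumption \ref{a1}, for all admissible $u,v$ the system \eqref{ref} has a unique square integrable solution, and
\[
\E\bigg[\sup_{t\le T}\big(|x|^4+|y|^4+\rho^4\big)+\Big(\int_0^T|z|^2dt\Big)^2+\int_0^T\!\!\int_E|\Lambda|^4\nu(de)dt\bigg]\le K .
\]
\end{lemma}

\begin{proof}
The forward coefficients are Lipschitz and $h$ is bounded, which gives the bounds on $x$ and $\rho$. For a backward equation with terminal value $\xi$ and a generator $G$ that is Lipschitz in $(y,z,\Lambda)\in\R^m\times\R^{m\times d}\times L^2(\nu)$, the standard estimate is
\[
\E\bigg[\sup_t|y|^4+\Big(\int_0^T\big(|z|^2+\|\Lambda\|_{L^2(\nu)}^2\big)dt\Big)^2\bigg]\le K\,\E\bigg[|\xi|^4+\int_0^T|G(t,0,0,0)|^4dt\bigg];
\]
see \cite{KP} and \cite[Lemma 2.1]{Meng}. It applies to $G=f-z_2h$. The martingale part $M$ of $y$ is then bounded in $L^4$. By the Burkholder--Davis--Gundy inequality, $\E\iint|\Lambda|^4d\nu\,dt=\E\sum_t|\Delta M(t)|^4\le\E[M]_T^2\le K$.
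\end{proof}

The cost functional is
\begin{equation}\label{cost}
J(u,v)=\E\bigg[\int_0^T\rho\,\big(L(z)+l(t,x,y,z,\lambda,u,v)\big)dt+\rho(T)\Phi(x(T))\bigg]+\gamma(y(0)).
\end{equation}

\begin{ass}\label{a2}
The function $L:\R^{m\times d}\to\R$ is continuous and $L(sz)=s^2L(z)$ for $s\ge0$. The map $l$ is predictable, $\Phi$ is $\mathscr F_T$-measurable and $\gamma$ is deterministic. All three are continuous in their Euclidean arguments. We have $|\Phi(x)|\le C(1+|x|^2)$ and $|\gamma(y)|\le C(1+|y|^2)$. For every $\delta>0$ there is $C_\delta$ such that
\begin{equation}\label{sub}
|l|\le\delta|z|^2+C_\delta\big(1+|x|^2+|y|^2+|\lambda|^2+|u|^2+|v|^2\big).
\end{equation}
\end{ass}

\begin{rmk}
Suppose that a running cost has a gradient of linear growth, as in \cite{Meng}. It then differs from its restriction to $x=y=\lambda=u=v=0$ by a term satisfying \eqref{sub}. This is why $L$ does not depend on these variables. We assume in addition that $L$ is homogeneous and independent of $(t,\omega)$.
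\end{rmk}

Put $\Theta=1+|x|^2+|y|^2+\|\Lambda\|^2_{L^2(\nu)}+|u|^2+|v|^2$. By Lemma \ref{est}, $\rho|z|^2$ is bounded in $L^1(\PP\otimes dt)$ and $\rho\Theta$ is bounded in $L^{4/3}(\PP\otimes dt)$. Hence $J$ is bounded. Moreover, for any family of processes $\ell$ indexed by the controls,
\begin{equation}\label{UI}
|\ell|\le\delta|z|^2+C_\delta\Theta\ \text{ for all }\delta>0\quad\Longrightarrow\quad\{\rho\ell\}\text{ is uniformly integrable.}
\end{equation}
The variables $\rho(T)(1+|x(T)|^2)$ are uniformly integrable too.

Let $J^\tau$ be the cost obtained by setting $b,\sigma_1,\sigma_2,g,h,f,l$ equal to zero on $[0,\tau]$. The next lemma is needed only for Theorem \ref{pure}.

\begin{lemma}\label{stab}
Let Assumptions \ref{a1} and \ref{a2} hold with $L=0$. Let $\tau_k\to0$, and let admissible controls satisfy $u_k-u_k'\to0$ and $v_k-v_k'\to0$ in $L^2(\PP\otimes dt)$. Then $J^{\tau_k}(u_k,v_k)-J(u_k',v_k')\to0$.
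\end{lemma}

\begin{proof}
Write $\Delta$ for differences between the two systems. Lemma \ref{est} holds for both. Gronwall's lemma gives $\E\sup_t|\Delta x|^2\to0$. So the bounded processes $\Delta h$ tend to zero in measure, and $\sup_t|\Delta\rho|\to0$ in probability.

By the usual $L^2$ estimate, the squared $L^2$ norms of $\Delta y(0),\Delta y,\Delta z,\Delta\Lambda$ are at most $K\E[|\Delta\phi|^2+(\int_0^T|\Delta G|dt)^2]$. Here $\Delta G$ is the difference of the generators along the primed solution. The terms $\int_0^T|z_2'||\Delta h|dt$ and $\int_0^{\tau_k}|f|dt$ tend to zero in $L^2$, by the Cauchy--Schwarz inequality and Lemma \ref{est}. The other terms are controlled by the Lipschitz condition. Thus the arguments of the two costs are tight, and their differences tend to zero in measure. Continuity and \eqref{UI} finish the proof.
\end{proof}

A \emph{mixed strategy} is a finitely supported probability measure on a strategy set. We extend $J$ bilinearly to mixed strategies.

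\begin{pro}
Given strategy sets $\mathcal A_1,\mathcal A_2$, let $\alpha$ and $\beta$ range over their mixed strategies and put
\[
V^+=\inf_\alpha\sup_\beta J(\alpha,\beta),\qquad V^-=\sup_\beta\inf_\alpha J(\alpha,\beta).
\]
Always $V^-\le V^+$. Decide whether the game \emph{has a value}, that is, whether $V^-=V^+$.
\end{pro}

\begin{definition}
The function $L$ is an \emph{It\^o form} if $L(z)=\tr(z^\top Qz)$ for a symmetric $m\times m$ matrix $Q$. The matrix may be indefinite or zero.
\end{definition}

\section{Iterated Limits of the Cost Functional}

In this section we replace $\Omega$ by $\Omega\times[0,1]^2$, with Lebesgue measure on the new factor, and add the two new coordinates to $\mathscr F_0$. Martingale representation still holds. Each player can now realize a mixed strategy as a single predictable process, by using one new coordinate to select an atom.

Fix a free ultrafilter on $\mathbb N$. All limits in $i,j,N$ are taken along it. An \emph{array} is a family $X=(X^N_{ij})_{i,j,N\in\mathbb N}$, and we usually omit the indices. The \emph{two iterated limits} of a bounded array of numbers are
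\[
\lim_i\lim_j\lim_NX^N_{ij}\qquad\text{and}\qquad\lim_j\lim_i\lim_NX^N_{ij}.
\]
A \emph{row array} does not depend on $j$, and a \emph{column array} does not depend on $i$. The index $N$ serves only to make the final bound uniform. All bounds on arrays are understood to be uniform in the three indices.

Consider arrays of complex measurable functions on a finite measure space $(S,\mathscr S,\pi)$. Such an array is \emph{tight} if $\sup_{i,j,N}\pi(|X|>M)\to0$ as $M\to\infty$. Let $\|X\|_*$ be the larger of the two iterated limits of $\int(|X|\wedge1)d\pi$. It satisfies the triangle inequality.

Let $\mathcal E$ be an algebra of bounded arrays. We assume that it is closed under conjugation and contains every bounded measurable function, regarded as an array that does not depend on the indices. Write $\overline{\mathcal E}$ for the set of tight arrays that are $\|\cdot\|_*$-limits of elements of $\mathcal E$. Vector-valued arrays are treated by components.

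\begin{lemma}\label{alg}
\begin{enumerate}
\item[(a)] Let $X\in\overline{\mathcal E}$, and let $F(s,w)$ be measurable in $s$ and continuous in $w$. Then $F(\cdot,X)\in\overline{\mathcal E}$.
\item[(b)] Let $\mathcal E'$ be a second such algebra, on $(S',\mathscr S',\pi')$. Let $A$ be a linear map on $L^2(\pi)$ that is continuous from the $L^{3/2}(\pi)$-norm to convergence in $\pi'$-measure. If $A\mathcal E\subset\overline{\mathcal E'}$, then $AX\in\overline{\mathcal E'}$ for every $L^2$-bounded $X\in\overline{\mathcal E}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Tightness is clear. If $F$ is a polynomial in $w,\bar w$, the claim follows from the tightness of $X$ and the local uniform continuity of $F$. In general, fix $M$ and $\eps$. The continuous functions on $\{|w|\le M\}$ form a separable space. So, outside a set of measure $\eps$, we can split $S$ into finitely many measurable pieces, on each of which $F(s,\cdot)$ is within $\eps$ of one polynomial on this ball. Now let $\eps\to0$ and $M\to\infty$.

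(b) Let $[X]_M$ be the radial truncation of $X$ at level $M$. Then $\|X-[X]_M\|_{3/2}^{3/2}\le M^{-1/2}\|X\|_2^2$. For $X'\in\mathcal E$ we have $|[X]_M-[X']_M|\le|X-X'|\wedge2M$, and $[X']_M$ is a uniform limit of polynomials in $X'$ and its conjugate. So there are $X''\in\mathcal E$ for which both iterated limits of $\|X-X''\|_{3/2}$ are arbitrarily small. By continuity, for each $\eta>0$ there is $K_\eta$ with
\[
\int(|A\xi|\wedge1)d\pi'\le\eta+K_\eta\|\xi\|_{3/2}.
\]
The choice $\xi=X-X''$ gives the approximation, and $\xi=X/M$ gives tightness.
\end{proof}

\begin{definition}
Let $\mathcal E_0$ be the algebra of finite sums of products $ac$, where $a$ is a bounded row array and $c$ a bounded column array. The elements of $\overline{\mathcal E_0}$ are called \emph{separated}.
\end{definition}

Tight row arrays and tight column arrays are separated, by truncation.

Let $\mathscr G\subset\mathscr S$ be a $\sigma$-field. Write $\la p,q\ra$ for the conditional expectation of $pq$ given $\mathscr G$. Fix a real row array $a$ and a real column array $c$, both bounded by $1$. An \emph{anchor} is an array $(a^N_{i_0})_N$ or $(c^N_{j_0})_N$ with $i_0$ or $j_0$ frozen. It is both a row array and a column array. For a finite list $\se=(\se_1,\dots,\se_r)$ of anchors, possibly with repetitions, put $G=(\la\se_k,\se_l\ra)_{k,l}$ and
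\[
\Sigma_\se(p,q)=\la p,q\ra-\la\se,p\ra^\top(I_r+G)^{-1}\la\se,q\ra .
\]
This form is symmetric and bilinear. Completing the square gives
\begin{equation}\label{min}
\Sigma_\se(p,p)=\min_{\theta\in\R^r}\big\{\la p-\theta^\top\se,\,p-\theta^\top\se\ra+|\theta|^2\big\}\in[0,\la p,p\ra].
\end{equation}

\begin{lemma}\label{anchor}
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is a list $\se$ such that both iterated limits of $\int\Sigma_\se(a,c)^2d\pi$ are at most $\eps$.
\item[(b)] Conditional expectation maps $L^2$-bounded separated arrays on $(S,\mathscr S,\pi)$ to separated arrays on $(S,\mathscr G,\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Append an anchor $\se'$ to $\se$. In \eqref{min}, minimize first over the old coordinates of $\theta$ and then over the new one. This gives
\[
\Sigma_{(\se,\se')}(p,p)=\Sigma_\se(p,p)-\frac{\Sigma_\se(p,\se')^2}{1+\Sigma_\se(\se',\se')}\le\Sigma_\se(p,p)-\tfrac12\Sigma_\se(p,\se')^2 .
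\]
Choose $\se$ so that the nonnegative number
\[
\lim_i\lim_N\int\Sigma_\se(a,a)d\pi+\lim_j\lim_N\int\Sigma_\se(c,c)d\pi
\]
is within $\eps/2$ of its infimum over all lists. Appending $c_j$ shows that $\lim_i\lim_N\int\Sigma_\se(a_i,c_j)^2d\pi\le\eps$ for every fixed $j$. Appending $a_i$ gives the same bound with $i$ and $j$ exchanged. This proves (a).

The array $\la a,c\ra-\Sigma_\se(a,c)$ is a finite sum of products of bounded $\mathscr G$-measurable row and column arrays. So $\la a,c\ra$ is separated by (a). Part (b) follows from linearity and Lemma \ref{alg}(b).
\end{proof}

Take $\mathscr G$ trivial. The iterated limits of a product of a numerical row array and a numerical column array agree. Therefore
\begin{equation}\label{dl}
X\text{ separated and $L^2$-bounded}\quad\Longrightarrow\quad\text{the two iterated limits of }\textstyle\int X\,d\pi\text{ agree.}
\end{equation}

We now work on three spaces. \emph{Variables} live on $(\mathscr F_T,\PP)$, \emph{processes} on $(\mathscr P,\PP\otimes dt)$, and \emph{fields} on $(\mathscr P\otimes\mathscr B(E),\PP\otimes dt\otimes\nu)$. A c\`adl\`ag process is identified with its left limit, and a process is also regarded as a field. By Lemma \ref{anchor}(b), integration against $\nu$ maps $L^2$-bounded separated fields to separated processes.

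The next lemma is the main step.

\begin{lemma}\label{key}
Let the variable $\xi$ and the process $F$ be separated and $L^2$-bounded. Let $(y,z,\Lambda)$ solve
\begin{equation}\label{lin}
dy=F\,dt+z\,dB+\int_E\Lambda\,\tilde\mu(dt,de),\qquad y(T)=\xi .
\end{equation}
Then $y(0)$, $y$, $z$ and $\Lambda$ are separated.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} By the Doob and Burkholder--Davis--Gundy inequalities, the $L^{3/2}$ norms of $\sup_t|y|$ and $(\int|z|^2dt)^{1/2}$ are controlled by those of $\xi$ and $F$. Also
\[
\E\iint(|\Lambda|\wedge1)\,d\nu\,dt=\E\iint(|\Lambda|\wedge1)\,d\mu\le2\,\E\Big[\mu([0,T]\times E)\sup_t|y|\Big].
\]
So Lemma \ref{alg}(b) applies to the solution map, and we may assume that $\xi$ and $F$ are bounded.

For fixed $t$, apply Lemma \ref{anchor}(b) on $\mathscr F_t\otimes\mathscr B([0,t])$. It shows that $\int_0^tF\,ds$ is separated on $(\Omega,\mathscr F_t,\PP)$. Approximation on a time grid then shows that $\int_0^\cdot F\,ds$ is a separated process. Subtracting it from $y$, we may assume $F=0$. By Lemma \ref{alg}(b) and linearity we may finally assume $\xi=ac$, with $a,c$ as in Lemma \ref{anchor}. Thus $y(t)=\E[ac\mid\mathscr F_t]$.

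\emph{Step 2: $y$ and $\Lambda$.} The variable $y(0)$ is the conditional expectation of $ac$ given $\mathscr F_0$. The process $y(t-)$ is the conditional expectation of $ac$ given $\mathscr P$, under $\PP\otimes dt$ on $\mathscr F_T\otimes\mathscr B([0,T])$. For every bounded field $H$,
\[
\E\Big[ac\iint H\,d\mu\Big]=\E\iint y(t)H\,d\mu=\E\iint\big(y(t-)+\Lambda\big)H\,d\mu .
\]
Hence $y(t-)+\Lambda$ is the conditional expectation of $ac$ given $\mathscr P\otimes\mathscr B(E)$, under the finite measure $\PP(d\omega)\mu(\omega;dt,de)$. On that $\sigma$-field this measure equals $\PP\otimes dt\otimes\nu$. By Lemma \ref{anchor}(b), $y(0)$, $y$ and $\Lambda$ are separated.

\emph{Step 3: a separated candidate for $z$.} Fix $\eta>0$. Let $\la p,q\ra$ now denote the c\`adl\`ag martingale $\E[pq\mid\mathscr F_t]$. Lemma \ref{anchor}(a), with $\mathscr G=\mathscr P$, gives a list $\se$ such that $\Sigma=\Sigma_\se(a,c)$ has the following property:
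\begin{equation}\label{small}
\text{both iterated limits of }\ \E\int_0^T\Sigma(t)^2dt\ \text{ are at most }\eta^3 .
\end{equation}
We have
\[
y=\Sigma+\sum_{k=1}^rA_kC_k,\qquad A=(I_r+G)^{-1}\la\se,a\ra,\qquad C=\la\se,c\ra .
\]
Each $A_k$ is a bounded row array and each $C_k$ is a bounded column array. Since $G\ge0$, they are smooth functions of finitely many bounded martingales, with bounded derivatives on the range of these martingales. By It\^o's formula their continuous martingale parts are $\int A_k'dB$ and $\int C_k'dB$, where $A_k'$ is an $L^2$-bounded row array and $C_k'$ is an $L^2$-bounded column array. The process
\[
z'=\sum_{k=1}^r(A_k'C_k+A_kC_k')
\]
is therefore separated. The continuous martingale part of $\Sigma$ is $\int(z-z')dB$.

\emph{Step 4: an estimate independent of the list.} With $p_\pm=(a\pm c)/2$ we have $\Sigma=\Sigma_\se(p_+,p_+)-\Sigma_\se(p_-,p_-)$. By \eqref{min}, with $\theta$ rational, each of the two terms is a countable infimum of martingales and takes values in $[0,1]$. So each term is a supermartingale, and the increasing process in its Doob--Meyer decomposition has expectation at most $1$. Hence $|\Sigma|\le1$, and $\Sigma$ is the sum of a square integrable martingale and a process of expected total variation at most $2$.

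Apply It\^o's formula to $\varphi(\Sigma)$, where $\varphi(s)=\sqrt{s^2+\eta^2}$. The jump corrections are nonnegative because $\varphi$ is convex. Also $|\varphi'|\le1$ and $\varphi(\Sigma(T))-\varphi(\Sigma(0))\le1$. Taking expectations gives
\[
\tfrac12\,\E\int_0^T\varphi''(\Sigma)|z-z'|^2dt\le3 .
\]
On $[-\eta,\eta]$ we have $\varphi''\ge1/(3\eta)$. Therefore
\[
\E\int_0^T\big(|z-z'|^2\wedge1\big)dt\le18\eta+\eta^{-2}\,\E\int_0^T\Sigma^2dt .
\]
By \eqref{small}, $\|z-z'\|_*\le\sqrt{19T\eta}$. Since $\eta$ is arbitrary and $z$ is $L^2$-bounded, $z$ is separated.
\end{proof}

\begin{lemma}\label{picard}
Let $\xi$ be separated and $L^2$-bounded. Let $G$ be an array of real or complex generators that are uniformly Lipschitz in $(y,z,\Lambda)$, with $G(\cdot,0,0,0)$ bounded in $L^2$. Suppose that $G(\cdot,y,z,\Lambda)$ is separated whenever $(y,z,\Lambda)$ is separated and $L^2$-bounded. Then the conclusion of Lemma \ref{key} holds for equation \eqref{lin} with $F=G(\cdot,y,z,\Lambda)$.
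\end{lemma}

\begin{proof}
By Lemma \ref{key}, the Picard iterates started from zero are separated, and so are their initial values. They converge in $L^2$, uniformly in the indices.
\end{proof}

The forward equation contains stochastic integrals of separated processes. We handle them by enlarging the algebra. A \emph{phase} is an array
\[
I(t)=\int_0^t\theta_0\,ds+\int_0^t\theta\,dB+\int_0^t\!\!\int_E\kappa\,\mu(ds,de),
\]
where $\theta_0,\theta,\kappa$ are real, bounded and separated. Phases form a real vector space that is stable under stopping at deterministic times.

Let $\mathcal E_1$ consist of the finite sums of arrays $e^{\ii I}X$, where $I$ is a phase and $X$ is bounded and separated. Here $I$ is evaluated at $T$ for variables, and at $t-$ for processes and fields. This is an algebra of the kind considered in Lemma \ref{alg}. We call the elements of $\overline{\mathcal E_1}$ \emph{quasi-separated}.

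Separated arrays are quasi-separated. So are phases, since they are $L^2$-bounded and $|I-\delta^{-1}\sin(\delta I)|\le\delta I^2$. The factor $e^{\ii I(t-)}$ does not depend on $e$. Hence, by Lemma \ref{alg}(b), integration against $\nu$ maps $L^2$-bounded quasi-separated fields to quasi-separated processes.

\begin{lemma}\label{quasi}
Lemmas \ref{key} and \ref{picard} remain true when ``separated'' is replaced by ``quasi-separated'' in the hypotheses and in the conclusions on $y,z,\Lambda$. The variable $y(0)$ is still separated.
\end{lemma}

\begin{proof}
Consider \eqref{lin}. By Lemma \ref{alg}(b) and linearity we may assume $\xi=P(T)\hat\xi$ and $F=P\hat F$. Here $P=e^{\ii I}$, and $\hat\xi,\hat F$ are scalar, bounded and separated. Put $\chi=e^{\ii\kappa}-1$ and $\chi_0=\ii\theta_0-\frac12|\theta|^2+\int_E\chi\,d\nu$. These arrays are bounded and separated, and
\[
dP=P(t-)\Big(\chi_0\,dt+\ii\theta\,dB+\int_E\chi\,\tilde\mu(dt,de)\Big).
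\]
By Lemma \ref{picard}, the solution of
\[
d\hat y=\Big(\hat F-\chi_0\hat y-\ii\hat z\theta^\top-\int_E\chi\hat\Lambda\,d\nu\Big)dt+\hat z\,dB+\int_E\hat\Lambda\,\tilde\mu(dt,de),\qquad\hat y(T)=\hat\xi,
\]
is separated, and so is $\hat y(0)$. The product rule shows that \eqref{lin} is solved by
\[
y=P\hat y,\qquad z=P(t-)\big(\hat z+\ii\hat y(t-)\theta\big),\qquad\Lambda=P(t-)\big(\hat\Lambda+\chi\hat y(t-)+\chi\hat\Lambda\big).
\]
These arrays are quasi-separated, and $y(0)=\hat y(0)$ is separated. The Picard iteration now works as before.
\end{proof}

In the rest of this section, $\alpha=(\alpha_i^N)$ and $\beta=(\beta_j^N)$ are mixed strategies on the sets of all admissible controls. We realize them as a row array $u$ and a column array $v$ of processes. These arrays are separated. The bounds of Lemma \ref{est} and property \eqref{UI} hold for them, by averaging over the atoms.

\begin{lemma}\label{fwd}
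Under Assumption \ref{a1}, the process $x$ and the variable $x(T)$ are quasi-separated.
\end{lemma}

\begin{proof}
Take a grid $0=t_0<\dots<t_r=T$ of mesh $\delta$. For an $\mathscr F_{t_k}$-measurable $w$, let $\Delta_k(w)$ be the integral over $(t_k,t_{k+1}]$ of the right side of the forward equation in \eqref{ref}, with $x$ replaced by $w$. The controls are left unchanged. Put $\bar x_0=x_0$ and $\bar x_{k+1}=\bar x_k+\Delta_k(\bar x_k)$. We have
\[
\sum_k\E\int_{t_k}^{t_{k+1}}|x(t)-x(t_k)|^2dt\le K\delta\,\E\int_0^T(1+|x|^2+|u|^2+|v|^2)dt\le K\delta .
\]
Gronwall's lemma then gives
\begin{equation}\label{euler}
\max_k\E|x(t_k)-\bar x_k|^2+\sum_k\E\int_{t_k}^{t_{k+1}}|x(t)-\bar x_k|^2dt\le K\delta .
\end{equation}

Let $\mathcal C_k$ be the class of tight arrays of variables that can be approximated in probability, uniformly in the indices, by continuous functions of finitely many values $I(t_k)$ of phases. These classes increase with $k$ and are closed under continuous functions.

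For deterministic $w$, the integrands of $\Delta_k(w)$ are separated by Lemma \ref{alg}(a), and they are bounded in $L^4$. Truncating them changes $\Delta_k(w)$ by a uniformly small amount in $L^2$. After truncation, each component is the value of a phase at $t_{k+1}$. So $\Delta_k(w)\in\mathcal C_{k+1}$.

Suppose that $\bar x_k\in\mathcal C_k$. Choose finitely many continuous functions $\varphi_s\ge0$ that sum to $1$ on $\{|w|\le M\}$, with $\varphi_s$ supported within distance $\eta$ of a point $w_s$. We have
\[
\E\big[|\Delta_k(\bar x_k)-\Delta_k(w_s)|^2\mid\mathscr F_{t_k}\big]\le K|\bar x_k-w_s|^2 .
\]
So on $\{|\bar x_k|\le M\}$ the sum $\sum_s\varphi_s(\bar x_k)\Delta_k(w_s)$ is within $K\eta$ of $\Delta_k(\bar x_k)$ in $L^2$. Letting $\eta\to0$ and $M\to\infty$ gives $\bar x_{k+1}\in\mathcal C_{k+1}$.

By induction $\bar x_k\in\mathcal C_k$ for all $k$. Lemma \ref{alg}(a), applied to stopped phases, shows that the process $\sum_k\bar x_k1_{(t_k,t_{k+1}]}$ and the variable $\bar x_r$ are quasi-separated. Now let $\delta\to0$ in \eqref{euler}.
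\end{proof}

\begin{theorem}\label{double}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $L$ be an It\^o form. For all mixed strategies $\alpha_i^N$ and $\beta_j^N$ on the admissible controls,
\[
\lim_i\lim_j\lim_NJ(\alpha_i^N,\beta_j^N)=\lim_j\lim_i\lim_NJ(\alpha_i^N,\beta_j^N).
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{fwd} and \ref{alg}(a), the terminal value $\phi(x(T))$ and the generator $f-z_2h$ satisfy the hypotheses of Lemma \ref{quasi}. So $y,z,\Lambda$ are quasi-separated and $y(0)$ is separated.

Apply It\^o's formula to $y^\top Qy$ under $\PP^{u,v}$. By Lemma \ref{est}, the supremum of the local martingale term lies in $L^2(\PP)\subset L^1(\PP^{u,v})$, so this term has mean zero. We obtain
\[
J(\alpha,\beta)=\E\bigg[\int_0^T\rho\,\ell\,dt+\rho(T)\xi\bigg]+\E\big[\gamma(y(0))-y(0)^\top Qy(0)\big],
\]
where
\[
\ell=l-2y^\top Qf-\int_E\Lambda^\top Q\Lambda\,d\nu,\qquad\xi=\Phi(x(T))+y(T)^\top Qy(T).
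\]
The second expectation has equal iterated limits by \eqref{dl}.

The field $\Lambda^\top Q\Lambda$ is $L^2$-bounded by Lemma \ref{est}. Hence $\ell$ and $\xi$ are quasi-separated. Since $f$ has linear growth, $\ell$ satisfies the hypothesis of \eqref{UI}. Truncating $\ell$ and $\xi$ at a high level therefore changes the first expectation by a uniformly small amount. So we may assume that they are bounded. The first expectation then equals $\E[r(0)]$, where
\[
dr=-(\ell+\zeta_2h)dt+\zeta_1dW+\zeta_2dY+\int_E\Xi\,\tilde\mu(dt,de),\qquad r(T)=\xi .
\]
This follows from It\^o's formula for $\rho r$, as in \cite{Meng}. By Lemma \ref{quasi}, $r(0)$ is separated, and \eqref{dl} completes the proof.
\end{proof}

\section{Necessary and Sufficient Conditions for the Existence of the Value}

We return to the original probability space. Theorems \ref{nec} and \ref{suff} together show that all games with leading term $L$ that satisfy Assumptions \ref{a1} and \ref{a2} have a value if and only if $L$ is an It\^o form.

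\begin{theorem}[Necessary condition]\label{nec}
Let $L:\R^{m\times d}\to\R$ be continuous and positively $2$-homogeneous, and suppose that it is not an It\^o form. Then there are dimensions $n,k_1,k_2$, deterministic coefficients satisfying Assumptions \ref{a1} and \ref{a2} with this $L$, compact convex sets $U_1,U_2$, and independent subfiltrations $\mathbb G^1,\mathbb G^2$ of $\mathbb F$, such that
\[
V^-<V^+\qquad\text{for}\quad\mathcal A_1=\mathcal A(\mathbb G^1,U_1),\quad\mathcal A_2=\mathcal A(\mathbb G^2,U_2).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the defect in It\^o's formula.} Let $\mathbf e$ be the first basis vector of $\R^d$. For $a\in\R^m$ put
\[
q(a)=\tfrac12\big[L(a\mathbf e^\top)+L(-a\mathbf e^\top)\big].
\]
Let $\hat B$ be a $d$-dimensional Brownian motion on $[0,1]$. For a bounded $\R^m$-valued martingale $a=a(0)+\int\zeta\,d\hat B$ of its filtration, put
\[
\mathcal D(a)=\E\int_0^1L(\zeta)dt-\E\,q(a(1))+q(a(0)).
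\]

Suppose that $\mathcal D$ vanishes identically. Take $a=a_0+c\,s(t)$, where $s$ is a fixed scalar martingale that ends at a fair sign. The integrand $\zeta$ does not depend on $a_0$, so neither does $\frac12[q(a_0+c)+q(a_0-c)]-q(a_0)$. At $a_0=0$ this expression equals $q(c)$. Thus $q$ is a continuous solution of the parallelogram identity. By the argument of Jordan and von Neumann \cite{JN}, $q(a)=a^\top Qa$ with $Q$ symmetric. Now take $a=Z\hat B(\cdot\wedge\tau)$, where $Z\in\R^{m\times d}$ and $\tau$ is the exit time of $\hat B$ from the unit ball. Then
\[
0=\mathcal D(a)=\big(L(Z)-\tr(Z^\top QZ)\big)\E[\tau\wedge1].
\]
So $L$ is an It\^o form, contrary to the hypothesis.

Hence $\mathcal D$ does not vanish identically. Exchanging the players and negating the cost replaces $L$ by $-L$ and preserves $V^+-V^-$. So we may assume that $\mathcal D$ takes a positive value. Let $U_2$ be the closed unit ball of $\R^m$, and let $\Gamma$ be the supremum of $\mathcal D$ over $U_2$-valued martingales. Scaling gives $\Gamma>0$. Also $\Gamma<\infty$, because $\E\int|\zeta|^2dt\le1$ for these martingales. By homogeneity, $\Gamma$ does not change if $[0,1]$ is replaced by another time interval.

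\emph{Step 2: the game.} Choose $0<t_0<t_1<\cdots$ with $t_k\uparrow T/2$. Put
\[
H_1=\bigcup_{k\ge0}(t_{2k},t_{2k+1}],\qquad H_2=\bigcup_{k\ge0}(t_{2k+1},t_{2k+2}],\qquad\varsigma=\sgn B^1(t_0).
\]
Let $\mathbb G^1$ and $\mathbb G^2$ be the augmented filtrations of
\[
M^1=\int_0^\cdot\varsigma1_{H_1}dB^1\qquad\text{and}\qquad M^2=\int_0^\cdot1_{H_2}dB .
\]
Then $\varsigma$, $M^1$ and $M^2$ are independent. Both $M^1$ and $M^2$ are deterministic time changes of Brownian motions.

Take $U_1=[0,1]$, $x_0=0$ and $b=\frac2T1_{(T/2,T]}(t)\,(u,v)$, so that $x(T)=(p,a)\in U_1\times U_2$. On $U_1\times U_2$ put
\[
\phi(p,a)=pa,\qquad\Phi(p,a)=-q(pa)-\Gamma p^2,
\]
and extend both maps by projecting onto $U_1\times U_2$. Take $\gamma=q$, and let $\sigma_1,\sigma_2,g,h,f,\psi,l$ vanish. The assumptions hold.

\emph{Step 3: the cost.} Write
\[
p(t)=\E[p\mid\mathscr G^1_t]=p(0)+\int_0^t\theta\,dM^1,\qquad a(t)=\E[a\mid\mathscr G^2_t]=a(0)+\int_0^t\zeta\,dM^2,
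\]
with $\theta=0$ off $H_1$ and $\zeta=0$ off $H_2$. These are bounded orthogonal $\mathbb F$-martingales. Therefore
\[
y(t)=p(t)a(t),\qquad z(t)=\varsigma\,\theta(t)\,a(t)\mathbf e^\top+p(t)\zeta(t).
\]
At each time at most one of the two terms of $z$ is nonzero. Define
\[
w(t)=\E\,p(t)^2,\qquad D(t)=\E\int_0^tL(\zeta)ds-\E\,q(a(t))+q(a(0)).
\]
Both functions are continuous, constant after $T/2$, and bounded uniformly in the controls. Moreover $w$ is nondecreasing with values in $[0,1]$, and $D(T)\le\Gamma$. Independence and $p(t)\ge0$ give
\begin{align*}
\E\int_0^TL(z)dt&=\int_0^T\E\,q(a(t))\,dw(t)+\int_0^Tw(t)\,\E L(\zeta(t))\,dt,\\
\E\,q(y(T))-q(y(0))&=w(T)\,\E\,q(a(T))-w(0)\,q(a(0)).
\end{align*}
Integrating the last term of the first line by parts, we find
\begin{equation}\label{JD}
J(u,v)=w(T)\big(D(T)-\Gamma\big)-\int_0^TD\,dw .
\end{equation}

\emph{Step 4: each player wants to move later.} Fix $\eps>0$ and a $U_2$-valued martingale with $\mathcal D\ge\Gamma-\eps$. Run it, rescaled in time, on $(t_{2k+1},t_{2k+2}]$. Let $v_k$ equal its terminal value on $(T/2,T]$ and zero before. Then $D=0$ on $[0,t_{2k+1}]$ and $D(T)\ge\Gamma-\eps$. For every fixed $u$ we have $w(T)-w(t_{2k+1})\to0$. So \eqref{JD} gives $\liminf_kJ(u,v_k)\ge-\eps$. The same bound holds for mixtures of controls $u$, and hence $V^+\ge0$.

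Let $u_k$ equal the indicator of $\{M^1(t_{2k+1})>M^1(t_{2k})\}$ on $(T/2,T]$ and zero before. Then $w$ rises from $1/4$ to $1/2$ within $[t_{2k},t_{2k+1}]$. For every fixed $v$,
\[
J(u_k,v)\longrightarrow\tfrac12\big(D(T)-\Gamma\big)-\tfrac14D(T)\le-\tfrac14\Gamma .
\]
Hence $V^-\le-\Gamma/4<0$.
\end{proof}

The filtrations above were designed to work for every $L$. The next example uses ordinary observation filtrations.

\begin{example}\label{ex}
Let $T=1$, $d_1=0$, $d_2=2$ and $m=3$. Player $p$ observes $Y^p$ and may use every $[-1,1]$-valued control that is predictable for its filtration. Let $dx=(u,v)dt$ and $x_0=0$. Let $\phi(x)=(x^1,x^2,x^1x^2)$ on $[-1,1]^2$, extended smoothly with bounded derivative. With $z_{rs}$ denoting the entries of $z$, take
\[
L(z)=\big(2z_{22}^2-z_{32}^2\big)-\big(2z_{11}^2-z_{31}^2\big),
\]
and let all other coefficients vanish. These data satisfy the smoothness and growth conditions of \cite{Meng}.

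The martingales $y^1$ and $y^2$ are independent, and $y^3=y^1y^2$. Thus $z_{31}=y^2z_{11}$ and $z_{32}=y^1z_{22}$. With $w_p(t)=\E\,y^p(t)^2$ we get
\[
J(u,v)=\int_0^1(2-w_1)\,dw_2-\int_0^1(2-w_2)\,dw_1 .
\]
For $v_\delta=\sgn(Y^2(\delta))1_{(\delta,1]}$, the function $w_2$ rises from $0$ to $(1-\delta)^2$ on $[0,\delta]$. So for every $u$, as $\delta\to0$,
\[
J(u,v_\delta)\longrightarrow\big(2-w_1(0)\big)-\big(w_1(1)-w_1(0)\big)\ge1 .
\]
Hence $V^+\ge1$. By antisymmetry, $V^-\le-1$.
\end{example}

\begin{theorem}[Sufficient condition]\label{suff}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $L$ be an It\^o form. Then $V^-=V^+=:V$ for all strategy sets $\mathcal A_1,\mathcal A_2$.

Moreover, for every $\eps>0$ there is an integer $N_\eps$ with the following property. For all $\mathcal A_1,\mathcal A_2$ there are mixed strategies $\alpha,\beta$, each with at most $N_\eps$ atoms, such that
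\[
J(\alpha,v)\le V+\eps\quad\text{for all }v\in\mathcal A_2,\qquad J(u,\beta)\ge V-\eps\quad\text{for all }u\in\mathcal A_1 .
\]
The integer $N_\eps$ depends on $\eps$, on $R$ and on the data of \eqref{sys} and \eqref{cost}, but not on $\mathcal A_1,\mathcal A_2$.
\end{theorem}

\begin{proof}
Fix $\eps>0$. A \emph{ladder of length $N$} consists of a number $c$ and mixed strategies $\alpha_1,\dots,\alpha_N$, $\beta_1,\dots,\beta_N$ on the admissible controls such that
\[
J(\alpha_i,\beta_j)\le c\quad(j<i),\qquad J(\alpha_i,\beta_j)\ge c+\eps/3\quad(j\ge i).
\]
Suppose that there are ladders of all lengths $N\ge2$. Their constants $c$ are bounded because $J$ is. Extend each ladder arbitrarily to $i,j>N$. The two iterated limits of the resulting array $J(\alpha_i^N,\beta_j^N)$ differ by at least $\eps/3$, which contradicts Theorem \ref{double}. So for some $N$ there is no ladder of length $N$. This $N$ does not depend on $\mathcal A_1,\mathcal A_2$.

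If one player is restricted to mixtures of finitely many given strategies, the game has a value. Indeed, the other player then chooses a payoff vector from a bounded convex set in a Euclidean space, and von Neumann's minimax theorem applies to the closure of this set.

Suppose that every mixed strategy $\alpha$ on $\mathcal A_1$ with at most $N^2$ atoms satisfies $\sup_\beta J(\alpha,\beta)>V^-+\eps$. We build a ladder in the order $\alpha_1,\beta_1,\alpha_2,\dots$, starting from any point mass $\alpha_1$.
\begin{itemize}
\item Given $\beta_1,\dots,\beta_{i-1}$, restrict Player 2 to their mixtures. This game has value at most $V^-$. So some $\alpha_i$ satisfies $J(\alpha_i,\beta_j)\le V^-+\eps/3$ for all $j<i$. By Carath\'eodory's theorem in $\R^{i-1}$, we may take $\alpha_i$ with at most $i$ atoms.
\item Given $\alpha_1,\dots,\alpha_j$ with $j\le N$, restrict Player 1 to their mixtures. Each mixture has at most $N^2$ atoms, so this game has value at least $V^-+\eps$. So some $\beta_j$ satisfies $J(\alpha_i,\beta_j)\ge V^-+2\eps/3$ for all $i\le j$.
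\end{itemize}
This produces a ladder of length $N$, which is impossible. Hence some $\alpha$ with at most $N^2$ atoms satisfies $\sup_\beta J(\alpha,\beta)\le V^-+\eps$. Since $\eps$ is arbitrary, $V^+=V^-$. The statement for Player 2 follows by exchanging the players and negating the cost.
\end{proof}

Private observation noise can replace the external randomization.

\begin{theorem}[Value in ordinary controls]\label{pure}
Let Assumptions \ref{a1} and \ref{a2} hold with deterministic coefficients, $L=0$ and $\gamma$ affine. For $p=1,2$ let $\mathcal A_p=\mathcal A(\mathbb G^p,U_p)$, where $U_p$ is compact and $\mathbb G^p$ is generated by a set of coordinates of $Y$. Suppose that each of the two sets contains a coordinate that the other does not. Then
\[
\inf_{u\in\mathcal A_1}\sup_{v\in\mathcal A_2}J(u,v)=\sup_{v\in\mathcal A_2}\inf_{u\in\mathcal A_1}J(u,v)=V .
\]
\end{theorem}

\begin{proof}
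Let $\alpha=\sum_kp_k\delta_{u_k}$ be a mixed strategy on $\mathcal A_1$, and let $Y^1$ be a coordinate seen only by Player 1. Let $\mathbb G^{1,\tau}$ be the filtration obtained from $\mathbb G^1$ by replacing $Y^1$ with $Y^1(\cdot\vee\tau)-Y^1(\tau)$. These filtrations increase to $\mathbb G^1$ as $\tau\downarrow0$. Approximating by step processes with finitely many values, we find $u_k^\tau\in\mathcal A(\mathbb G^{1,\tau},U_1)$ with $u_k^\tau\to u_k$ in $L^2$.

Let $\iota$ be a function of $Y^1(\tau)$ with $\PP(\iota=k)=p_k$. Let $u^\tau\in\mathcal A_1$ be a fixed constant on $[0,\tau]$ and equal to $u^\tau_\iota$ afterwards.

Consider the system that defines $J^\tau$, and let $v\in\mathcal A_2$. On $[\tau,T]$ the equations for $(u_k^\tau,v)$ can be solved in the filtration from which the path of $Y^1$ on $[0,\tau]$ has been removed. By uniqueness, their solution on $[\tau,T]$ is independent of $\iota$. Again by uniqueness, the solution for $(u^\tau,v)$ agrees with it on $\{\iota=k\}\times[\tau,T]$. Since $y(0)=\E\,y(\tau)$ in this system and $\gamma$ is affine,
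\[
J^\tau(u^\tau,v)=\sum_kp_kJ^\tau(u_k^\tau,v).
\]
By Lemma \ref{stab}, $J(u^\tau,v)\to J(\alpha,v)$ as $\tau\to0$, uniformly in $v$. Hence $\inf_u\sup_vJ\le V^+$. In the same way $\sup_v\inf_uJ\ge V^-$. Since $\sup_v\inf_uJ\le\inf_u\sup_vJ$, Theorem \ref{suff} gives the result.
\end{proof}

\section{Conclusion}

Under Assumptions \ref{a1} and \ref{a2}, the quadratic part of the cost in $z$ decides whether a value is guaranteed. An It\^o form gives a value for all coefficients and all $L^4$-bounded strategy sets. Every other continuous $2$-homogeneous function admits a game without one. We have not shown that exact saddle points exist, and the proof gives no explicit bound on $N_\eps$. Infinite jump intensity, general dependence on $\Lambda\in L^2(\nu)$ and nonzero-sum games are outside the scope of these results.

\end{document}
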